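# Constraints on marginalized DAGs: a short proof of completeness

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A patient receives two treatments in succession, and an outcome is recorded after each. Does the first treatment act directly on the last outcome? If the patient's underlying health is unrecorded, no conditional independence will tell us. Yet the absence of a direct effect forces a polynomial identity on the observed probabilities, the *Verma constraint* (Robins, 1986; Verma and Pearl, 1990).

To compare causal models with hidden variables, one would like a list of all such identities. The nested Markov model supplies a list (Tian and Pearl, 2002; Richardson et al., 2023), and Evans (2014, 2018) proved that for discrete observations it is complete. This note gives a short, self-contained proof of his theorem.

Evans's argument uses the parameterization of Evans and Richardson (2019) to show that the nested model is irreducible. It then computes the tangent cone of the hidden variable model at the uniform distribution. That computation uses recursively defined, function-valued latent variables on "geared" graphs, and other graphs need a further argument.

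The proof here needs no parameterization, dimension count or tangent cone, and it treats all graphs alike. We show that every nested distribution has an exact hidden variable representation if conditional probabilities may be negative. The theorem then follows because a polynomial in one variable that vanishes on an interval is zero.

**Outline.** Sections 2 and 3 define the two models. Section 4 proves the theorem, and then uses the same construction to show that the nested model is smooth. Section 5 shows that the two models coincide near the uniform distribution.

## 2 Margins of DAG Models

### mDAGs

An **mDAG** $\mathcal G$ is a directed acyclic graph on a finite set $V$, together with a family $\mathcal B$ of subsets of $V$ called **bidirected edges**. Each $B\in\mathcal B$ stands for a hidden parent of the vertices in $B$. These graphs represent the margins of arbitrary DAG models (Evans, 2016).

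Vertex $v$ has a finite state space $\mathfrak X_v$ with $n_v\ge2$ elements. As in Evans (2014), observed distributions are strictly positive. A function of some of the coordinates $x_v$ is always regarded as a function on $\mathfrak X_V=\prod_v\mathfrak X_v$.

For $A\subseteq V$, put $\mathrm{pa}(A)=\bigcup_{v\in A}\mathrm{pa}(v)$; this set may meet $A$. The vertices of $A\setminus\mathrm{pa}(A)$ are **childless in $A$**. Every nonempty set has such a vertex.

Call two vertices **linked** if they lie in a common bidirected edge. The **districts** of $A$ are the components of the graph of links on $A$. A set is **connected** if it has exactly one district.

### Marginalization

A **signed system** consists of independent random variables $U_B$, $B\in\mathcal B$, on arbitrary state spaces, and bounded measurable real functions

$$k_v=k_v\big(x_v\mid x_{\mathrm{pa}(v)},(U_B)_{B\ni v}\big)\quad\text{with}\quad\sum_{x_v}k_v=1,\qquad v\in V.$$

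It is **proper** if every $k_v$ is nonnegative. Its **kernels** are the functions

$$Q_A=\mathbb E\prod_{v\in A}k_v,\qquad A\subseteq V,$$

where the expectation is over the $U_B$ with $x_V$ fixed. For proper systems these are the factors of Tian and Pearl (2002). The **complete model** $\mathcal M(\mathcal G)$ is the set of strictly positive $Q_V$ that arise from proper systems.

The kernels of any signed system have three properties.

- **(K1)** $Q_\emptyset=1$, and $Q_A$ depends only on $x_{A\cup\mathrm{pa}(A)}$.
- **(K2)** $\sum_{x_v}Q_A=Q_{A\setminus v}$ whenever $v$ is childless in $A$.
- **(K3)** $Q_A=\prod_DQ_D$, where $D$ runs over the districts of $A$.

The first is immediate. In (K2), $x_v$ occurs only in the factor $k_v$. In (K3), different districts involve disjoint sets of the independent variables $U_B$.

## 3 Verma Constraints

### Axiomatic approach

Put $\mathcal N(\emptyset)=\{1\}$. For nonempty $A\subseteq V$, let $\mathcal N(A)$ be the set of strictly positive functions $q$ of $x_{A\cup\mathrm{pa}(A)}$ that satisfy two conditions.

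1. **Ancestrality.** For every $v$ childless in $A$, we have $\sum_{x_v}q\in\mathcal N(A\setminus v)$.
2. **Factorization.** If $A$ has districts $D_1,\dots,D_l$ with $l\ge2$, then $q=\prod_iq^i$ for some $q^i\in\mathcal N(D_i)$.

The **nested Markov model** is $\mathcal N(\mathcal G)=\mathcal N(V)$. In Evans's notation, $\mathcal N(A)$ is $\mathcal N(\mathcal G[A])$.

In a proper system $0\le k_v\le1$, so $Q_A\ge Q_V$. If $Q_V>0$, then (K1)–(K3) and induction on $|A|$ give $Q_A\in\mathcal N(A)$. Hence

$$\mathcal M(\mathcal G)\subseteq\mathcal N(\mathcal G).\tag{1}$$

### Subgraphs

A **step** replaces a set $A$ either by $A\setminus v$, with $v$ childless in $A$, or by a union of districts of $A$. A set is **reachable** if a sequence of steps leads to it from $V$.

If $A\to A'$ is a step, then so is $A\cap S\to A'\cap S$ for any $S$, although it may change nothing. So for reachable $R$, a sequence of steps leads from $S$ to $R\cap S$. This has two consequences.

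- **(R1)** The intersection of two reachable sets is reachable.
- **(R2)** A reachable proper subset of a connected set $S$ omits some vertex that is childless in $S$.

For (R2), the first step that changes $S$ removes either a childless vertex or all of $S$.

For reachable $S$, a **coherent family on $S$** is a family of strictly positive functions $q_R$, indexed by the reachable $R\subseteq S$, that satisfies (K1)–(K3) on these sets. By induction, each member $q_R$ lies in $\mathcal N(R)$.

The converse says that a kernel does not depend on the route by which it is reached. This is known (compare Richardson et al., 2023, Theorem 31), but we include a proof.

**Lemma 1.** *If $S$ is reachable and $q\in\mathcal N(S)$, there is exactly one coherent family on $S$ with $q_S=q$.*

*Proof.* Use induction on $|S|$. The case $S=\emptyset$ is trivial.

*Suppose $S$ is connected.* For each $v$ childless in $S$, take the coherent family on $S\setminus v$ determined by $\sum_{x_v}q$. Any coherent family with $q_S=q$ must extend all of these. By (R2) they cover every reachable proper subset of $S$, which gives uniqueness.

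For distinct childless vertices $v,w$, both families assign $\sum_{x_v,x_w}q$ to $S\setminus\{v,w\}$. By uniqueness on that set, they agree wherever both are defined. We may therefore take the union of all the families and add $q_S=q$. The conditions at each proper subset are inherited. At $S$, (K1) and (K2) hold by construction and (K3) is trivial.

*Suppose $S$ has districts $D_1,\dots,D_l$ with $l\ge2$.* Write $q=\prod_iq^i$, and extend each $q^i$ to a coherent family on $D_i$. Using (R1), put

$$q_R=\prod_i q^i_{R\cap D_i}.$$

Property (K1) is clear. Property (K2) holds because a variable that is childless in $R$ occurs in only one factor. Property (K3) holds because the districts of $R$ are those of the sets $R\cap D_i$.

For uniqueness, choose $v$ childless in $S$, say $v\in D_1$. By (K2) and induction, $q$ determines the family on $S\setminus v$, including $q_{D_2},\dots,q_{D_l}$. It therefore determines $q_{D_1}=q/\prod_{i>1}q_{D_i}$. Induction now fixes the family on each $D_i$, and (K3) fixes the rest. ∎

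## 4 Results

### Main result

A bar denotes Zariski closure, over either $\mathbb R$ or $\mathbb C$.

**Theorem 2 (Evans).** *For every mDAG $\mathcal G$ and all finite state spaces as above,*

$$\overline{\mathcal N(\mathcal G)}=\overline{\mathcal M(\mathcal G)}.$$

*In particular, the two models have the same dimension.*

The companion result is an input to the original proof. Here it will be a by-product.

**Theorem 3 (Evans and Richardson).** *The model $\mathcal N(\mathcal G)$ is a smooth embedded submanifold of the open probability simplex, and hence a curved exponential family.*

### Proof idea

We build a signed system that matches the kernels of a given nested distribution, working from small sets to large ones. Random signs on a spanning tree let us correct one kernel without disturbing those already matched. Shrinking the $k_v$ towards uniform then moves the distribution into $\mathcal M(\mathcal G)$ along a polynomial curve.

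Several ingredients have precedents. Working near the uniform distribution, and assigning each parent to one of its children, come from Evans (2018). Evans (2021) places random bits on a spanning tree to make two variables equal. Al-Safi and Short (2013) represent all non-signalling correlations using signed conditional probabilities. Becsi and Hoban (2026) conjecture that signed representations exist for all nested models, and prove this when there are no directed edges and the links form a tree. The contributions here are the exact correction formula (2), the resulting representation for all graphs, and the deduction of Theorem 2 from it.

### Correcting one kernel

For connected $S$, let $L_S$ be the vector space of functions $\Delta$ of $x_{S\cup\mathrm{pa}(S)}$ such that $\sum_{x_v}\Delta=0$ for every $v$ childless in $S$.

**Lemma 4.** *Let $S$ be connected and $\Delta\in L_S$. Given a signed system with kernels $Q_A$, there is another with kernels*

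$$Q'_A=\begin{cases}Q_A+\Delta\,Q_{A\setminus S}&\text{if }S\subseteq A,\\ Q_A&\text{otherwise.}\end{cases}\tag{2}$$

*Proof.* The space $L_S$ is a tensor product, with one factor for each coordinate. Its elements are therefore finite sums of products

$$\prod_{w\in S\cup\mathrm{pa}(S)}g_w(x_w),\qquad\text{where }\sum_{x_w}g_w=0\text{ for each }w\text{ childless in }S.\tag{3}$$

Formula (2) leaves $Q_{A\setminus S}$ unchanged, so successive corrections on the same set $S$ add. We may thus assume that $\Delta$ is the product (3).

*Split $\Delta$ among the vertices of $S$.* Define functions $a_w$ on $\mathfrak X_w$ by

$$a_w=\begin{cases}g_w&w\in S\setminus\mathrm{pa}(S),\\ (1,\dots,1,\,1-n_w)&w\in S\cap\mathrm{pa}(S),\\ 1&w\in\mathrm{pa}(S)\setminus S.\end{cases}$$

Then $a_w$ sums to zero for $w\in S$, and is nowhere zero for $w\in\mathrm{pa}(S)$. For each $w\in\mathrm{pa}(S)$ choose a child $c(w)\in S$, and put

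$$f_v=a_v(x_v)\prod_{w:\,c(w)=v}\frac{g_w(x_w)}{a_w(x_w)},\qquad v\in S.$$

Each $f_v$ depends only on $x_v$ and $x_{\mathrm{pa}(v)}$. Moreover $\sum_{x_v}f_v=0$ and $\prod_{v\in S}f_v=\Delta$.

*Attach random signs.* Choose a spanning tree of links on $S$. For each tree edge $e$, take a new independent uniform sign $\varepsilon_e\in\{-1,1\}$ and append it to one hidden variable $U_B$ with $e\subseteq B$. For $v\in S$ put

$$\sigma_v=\prod_{e\ni v}\varepsilon_e,\qquad k'_v=k_v+\sigma_vf_v,$$

and leave the other $k_v$ unchanged. This is again a signed system. Since the signs are independent of the old hidden variables, expanding the product gives

$$Q'_A=\sum_{T\subseteq A\cap S}\mathbb E\Big[\prod_{v\in T}\sigma_v\Big]\Big(\prod_{v\in T}f_v\Big)Q_{A\setminus T}.$$

Now $\prod_{v\in T}\sigma_v$ is the product of the signs on the tree edges with exactly one end in $T$. Such an edge exists unless $T=\emptyset$ or $T=S$. The expectation is therefore $1$ in those two cases and $0$ in all others, which gives (2). ∎

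### Proof of the main result

**Proposition 5.** *Every $p\in\mathcal N(\mathcal G)$ equals $Q_V$ for a signed system whose hidden variables have finitely many states.*

*Proof.* Let $(q_R)$ be the coherent family with $q_V=p$. Start with constant hidden variables and $k_v=1/n_v$. Visit the nonempty reachable sets $S$ in order of increasing size, arranging that $Q_S=q_S$ at each.

If $S$ is not connected, its districts are already matched, so $Q_S=q_S$ by (K3). If $S$ is connected, put $\Delta=q_S-Q_S$. For each $v$ childless in $S$, (K2) gives

$$\sum_{x_v}\Delta=q_{S\setminus v}-Q_{S\setminus v}=0.$$

Together with (K1), this shows that $\Delta\in L_S$. Lemma 4 now makes $Q_S=q_S$. It preserves the earlier matches, because no earlier set contains $S$. The last set visited is $V$. ∎

*Proof of Theorem 2.* By (1), it suffices to show that a polynomial $F$ vanishing on $\mathcal M(\mathcal G)$ vanishes at each $p\in\mathcal N(\mathcal G)$. Take a signed system for $p$ from Proposition 5, and put

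$$p_t=\mathbb E\prod_{v\in V}\Big(\frac{1-t}{n_v}+t\,k_v\Big).$$

The entries of $p_t$ are polynomials in $t$, and $p_1=p$. The factor for $v$ sums to one over $x_v$, and it is strictly positive when $|t|$ is small. Thus $p_t\in\mathcal M(\mathcal G)$ for all small $|t|$. The polynomial $t\mapsto F(p_t)$ vanishes on an interval, so it vanishes at $t=1$. ∎

### Verma example

The graph for the opening example is $1\to2\to3\to4$ with bidirected edge $\{2,4\}$. Let every variable take the values $\pm1$. The connected reachable sets are the four singletons and $\{2,4\}$.

Matching the singletons gives $k_v=q_v$. The remaining error sums to zero over $x_2$ and over $x_4$, so it has the form

$$q_{24}-q_2q_4=x_2x_4\,b(x_1,x_3).$$

Let the hidden variable consist of two independent signs $\varepsilon_{-1},\varepsilon_{1}$, and take

$$k_2=q_2+x_2\,\varepsilon_{x_1},\qquad k_4=q_4+x_4\sum_{j=\pm1}\varepsilon_j\,b(j,x_3).$$

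Then $\mathbb E[k_2k_4]=q_{24}$, and so $Q_V=q_1q_3q_{24}=p$.

### Parameterization

The corrections themselves serve as coordinates on the nested model. As in Evans and Richardson (2019) and Wei (2026), who use different coordinates, smoothness follows from an explicit inverse.

*Proof of Theorem 3.* Let $\Theta=\prod_SL_S$, where $S$ runs over the connected reachable sets in a fixed order of increasing size. Given $\theta=(\Delta_S)\in\Theta$, start from $k_v=1/n_v$ and apply the corrections $\Delta_S$ in that order. By (2), the resulting kernels $Q_A(\theta)$ are polynomial in $\theta$.

Write $\Phi(\theta)=Q_V(\theta)$, and let $\Omega\subseteq\Theta$ be the open set on which $Q_R(\theta)>0$ for all reachable $R$. On $\Omega$ these kernels form a coherent family, so $\Phi(\Omega)\subseteq\mathcal N(\mathcal G)$. The proof of Proposition 5 gives the reverse inclusion.

The uniqueness argument in Lemma 1 computes each $q_R$ from $p$ by a fixed sequence of sums, products and quotients. The proof of Proposition 5 then computes the $\Delta_S$ as polynomials in the $q_R$. These formulas are smooth at every strictly positive array $p$, whether or not it is nested. Composing them with a linear projection onto $\Theta$ gives a smooth map $\Psi$ with $\Psi(\Phi(\theta))=\theta$ on $\Omega$.

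Hence $\Phi|_\Omega$ is an immersion and a homeomorphism onto its image. So $\mathcal N(\mathcal G)$ is an embedded submanifold, of dimension

$$d=\dim\Theta=\sum_S\ \prod_{w\in\mathrm{pa}(S)}n_w\prod_{v\in S\setminus\mathrm{pa}(S)}(n_v-1).\qquad∎$$

In the binary Verma example, $d=1+2+2+2+4=11$.

## 5 Inequalities

The inclusion (1) can be strict, because the complete model also obeys inequalities. None of these is active near the uniform distribution $p_0$.

**Corollary 6.** *The models $\mathcal M(\mathcal G)$ and $\mathcal N(\mathcal G)$ coincide in a neighbourhood of $p_0$.*

*Proof.* For each $L_S$, fix a basis of products (3), and split each basis element as $\prod_{v\in S}f_v$ as in Lemma 4. To make a correction by $\alpha$ times that element, multiply every $f_v$ by $|\alpha|^{1/|S|}$, and multiply one of them by the sign of $\alpha$.

In the resulting system for $\Phi(\theta)$, each $k_v-1/n_v$ is a sum of at most $d$ terms, all tending uniformly to zero as $\theta\to0$. The system is therefore proper for small $\theta$.

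We have $0\in\Omega$ and $\Phi(0)=p_0$, so $\Psi(p_0)=0$. By continuity of $\Psi$, any $p\in\mathcal N(\mathcal G)$ close enough to $p_0$ satisfies $p=\Phi(\Psi(p))\in\mathcal M(\mathcal G)$. ∎

Thus the two models are the same $d$-dimensional manifold near $p_0$. By (2), the derivative of $\Phi$ at $0$ sends $(\Delta_S)$ to $\sum_S\Delta_S/|\mathfrak X_{V\setminus S}|$. Their common tangent space is therefore $\bigoplus_SL_S$, which is the tangent cone found by Evans.

## 6 Summary

Every nested distribution is the margin of a signed system, and shrinking that system towards uniform makes it proper. These two facts prove that the nested constraints are algebraically complete. The same construction gives smoothness, the dimension formula, and equality of the two models near the uniform distribution.

### The standing assumptions

The condition $n_v\ge2$ is needed for the theorem itself. Consider $1\to2\to3$ with bidirected edge $\{2,3\}$. If $X_2$ has only one state, the complete model makes $X_1$ and $X_3$ independent, while the nested model imposes no constraint.

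Proposition 5 uses strict positivity only through Lemma 1. Its proof also applies to a distribution with zeros, provided that one kernel can be chosen for each reachable set so that (K1)–(K3) hold. All such distributions therefore lie in $\overline{\mathcal M(\mathcal G)}$, and admitting them changes neither closure. They include every margin of a proper system. When there are no directed edges they also include every nested distribution with zeros, since ordinary margins serve as the kernels.

### Algebraic questions

Proposition 5 proves the representation conjectured by Becsi and Hoban (2026) for strictly positive distributions on every mDAG. By the preceding paragraph, it also holds for all distributions when there are no directed edges. For a general graph and a distribution with zeros, the recursion of Section 3 may reach different versions of a kernel by different routes. Is there an equally direct way to reconcile these versions, if signed kernels are allowed?

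## References

Al-Safi and Short. Simulating all non-signalling correlations via classical or quantum theory with negative probabilities. *Phys. Rev. Lett.*, 2013. arXiv:1301.2170.

Becsi and Hoban. Bounding classical and quantum correlations in Bayesian networks with quasiprobabilities. arXiv:2606.23372, 2026.

Evans. Constraints on marginalized DAGs and their uses. Algebraic Statistics Workshop, NIMS, 2014.

Evans. Graphs for margins of Bayesian networks. *Scand. J. Statist.*, 2016. arXiv:1408.1809.

Evans. Margins of discrete Bayesian networks. *Ann. Statist.* 46(6A), 2623–2656, 2018.

Evans. Dependency in DAG models with hidden variables. *UAI*, 2021. arXiv:2106.07523.

Evans and Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019. arXiv:1511.06813.

Richardson, Evans, Robins and Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 2023. arXiv:1701.06686.

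Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 1986.

Tian and Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

Verma and Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

Wei. Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939, 2026.
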